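# Following the Gradient Flow at the Optimal Rate with the Exponential Relaxation Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Training is often analyzed through the gradient flow, but the optimizers with the best rates are not designed to stay near it. The exponential relaxation ($\varphi_1$) step of Podorozhny (2026) is the exact flow of the local quadratic model. Its known global guarantee is $\mathcal O(\varepsilon^{-2})$ and says nothing about the path. This paper asks how many oracle calls it takes to follow the gradient flow of a non-convex function, with relative defect at most $\theta$ at all times, until the gradient norm is at most $\varepsilon$. Let $\Delta$ be the initial gap, and let $\ell$ and $L$ be the Lipschitz constants of the gradient and the Hessian. With a defect-controlled horizon, the $\varphi_1$ step needs $\mathcal O(\Delta\sqrt{L/\theta}\,\varepsilon^{-3/2})$ Hessians and no shift or clamp. Evaluated by a stopped Chebyshev recurrence, it needs $\mathcal O(\Delta\sqrt{\ell}\,(L/\theta)^{1/4}\varepsilon^{-7/4}\sqrt{\log(2/\theta)})$ Hessian–vector products for small $\varepsilon$. We prove lower bounds for all randomized algorithms that match the first count up to a constant and the second up to the factor $\sqrt{\log(2/\theta)}$. At any fixed $\theta$, the flow can therefore be followed at the best rates known for merely finding a stationary point.

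## 1 Introduction

The gradient flow $\dot x=-\nabla f(x)$ is the standard theoretical model of training. Spectral bias and kernel forecasts of the loss are statements about its trajectory (Jacot et al., 2018), and so is the assignment of a starting point to a basin of attraction. Gradient descent tracks that trajectory when its step is small (Elkabetz and Cohen, 2021), and it takes order $\varepsilon^{-2}$ steps to reach gradient norm $\varepsilon$. This work determines how much faster the trajectory can be followed.

**Fast methods give no guarantee on the path.** Cubic regularization finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-3/2})$ Hessians (Nesterov and Polyak, 2006), which is optimal (Carmon et al., 2020). Restarted momentum needs $\mathcal O(\varepsilon^{-7/4})$ gradients (Li and Lin, 2023), which is optimal for deterministic gradient methods (Zhou, 2026). Long gradient steps also reach this rate (He and Jiang, 2026), and a monotone Chebyshev schedule reaches it up to a logarithmic factor (Liu et al., 2026). None of these results bounds the deviation from the flow. The trapping methods of Bubeck and Mikulincer (2020) use the flow to locate a stationary point without tracing it.

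**Integrators of the gradient flow.** Searching along the flow of the quadratic model goes back to Botsaris and Jacobson (1976) and Vial and Zang (1977). As an integrator, it is the exponential Rosenbrock–Euler method (Hochbruck et al., 2009). Stabilized Chebyshev integrators have been analyzed as optimizers in the strongly convex case (Eftekhari et al., 2021). We measure accuracy by the defect, the amount by which a computed curve fails to satisfy the differential equation (Enright, 1989). To our knowledge, the oracle complexity of following a non-convex flow in this sense has not been studied.

**The exponential relaxation step.** Podorozhny (2026) uses the step $s=-h\varphi_1(-hH)g$ as a subsolver and reports that it outperforms the cubic step on image fitting. That paper clamps the negative modes, proves an $\mathcal O(\varepsilon^{-2})$ bound under a floor on the horizon $h$, and claims no cubic rate for the step. It uses the step only to produce a point. As $h$ varies, however, the step also traces a path. We ask whether such paths can be joined into a gradient flow of $f$, and whether any method can do so at lower cost.

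**Approach.** We end each step when the Taylor remainder becomes a fixed fraction of the model gradient. For the matrix-free version we write the step as an average of Chebyshev iterates over a stopped random walk, which gives the defect in closed form. The main obstacle is negative curvature, where the recurrence amplifies tiny gradient components exponentially. We show that such amplification forces the gradient to double after a bounded number of shorter segments, and that the loss decrease pays for the doublings.

### 1.1 Contributions

- **The cubic rate for the $\varphi_1$ step.** A new horizon rule improves the full space bound from $\mathcal O(\varepsilon^{-2})$ to $\mathcal O(\varepsilon^{-3/2})$ and controls the defect along the whole path (Theorem 3.2).
- **A matrix-free subsolver.** A deterministic three term recurrence follows the flow with $\mathcal O(\varepsilon^{-7/4})$ Hessian–vector products (HVPs). The leading term has no logarithm of $\varepsilon$ or of the dimension (Theorem 4.3).
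- **Matching lower bounds.** The exponents $\theta^{-1/2}$ for Hessians and $\theta^{-1/4}$ for HVPs are optimal, jointly with the dependence on all other parameters (Theorem 5.1).

| Method | Output | Leading cost |
|---|---|---|
| ARC-$\varphi_1$ (Podorozhny, 2026) | point | $\varepsilon^{-2}$ steps |
| Cubic regularization | point | $\Delta\sqrt L\,\varepsilon^{-3/2}$ Hessians |
| Restarted momentum | point | $\Delta\sqrt\ell\,L^{1/4}\varepsilon^{-7/4}$ gradients |
| Explicit Euler, step $\theta/(2\ell)$ | flow | $\Delta\ell\,\theta^{-1}\varepsilon^{-2}$ gradients |
| Theorem 3.2 | flow | $\Delta\sqrt{L/\theta}\,\varepsilon^{-3/2}$ Hessians |
| Theorem 4.3 | flow | $\Delta\sqrt\ell\,(L/\theta)^{1/4}\varepsilon^{-7/4}\sqrt{\log(2/\theta)}$ HVPs |

## 2 Background

### 2.1 Problem setting

We minimize a twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ from a point $x_0$. The dimension is arbitrary, arithmetic is exact, and only oracle calls are counted.

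**Assumption 2.1.** The Hessian of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.2.** $\|\nabla^2f(x)\|\le\ell$ for all $x$.

With $g=\nabla f(x)$ and $H=\nabla^2f(x)$, Assumption 2.1 gives
$$\|\nabla f(x+s)-g-Hs\|\le\tfrac L2\|s\|^2. \tag{1}$$

### 2.2 Approximate gradient flows

**Definition 2.3.** Let $0<\theta<1$. A continuous, piecewise $C^1$ curve $\gamma$ is a *$\theta$-flow* if
$$\|\dot\gamma(t)+\nabla f(\gamma(t))\|\le\theta\,\|\nabla f(\gamma(t))\| \tag{2}$$
wherever it is differentiable. It is a *$(\theta,\varepsilon)$-flow* if it also starts at $x_0$ and ends at a point with $\|\nabla f\|\le\varepsilon$.

Three consequences of (2) explain the definition.

1. The loss decreases along the whole curve, at rate at least $(1-\theta)\|\nabla f\|^2$.
2. The curve cannot leave a smooth region whose outer unit normal $\nu$ satisfies $\langle\nabla f,\nu\rangle>\theta\|\nabla f\|$ on the boundary. It therefore respects every basin that traps the flow with this margin.
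3. If $f$ is convex and $x(t)$ is the exact flow, monotonicity of $\nabla f$ gives $\frac{d}{dt}\|\gamma-x\|\le\frac{\theta}{1-\theta}\|\dot\gamma\|$. The error is then at most $\theta/(1-\theta)$ times the distance traveled.

Our bounds use two scales,
$$h_\star=\sqrt{\frac{\theta}{L\varepsilon}},\qquad N_\star=\frac{\Delta}{\varepsilon^2h_\star}=\Delta\sqrt{\frac L\theta}\;\varepsilon^{-3/2}.$$
A flow with speed $\varepsilon$ takes time of order $h_\star$ to leave the region where the quadratic model has relative accuracy $\theta$. It can last for about $N_\star$ such periods. Note that
$$N_\star\sqrt{\ell h_\star}=\Delta\sqrt\ell\,(L/\theta)^{1/4}\varepsilon^{-7/4}.$$

## 3 The Defect-Controlled $\varphi_1$ Step

This section gives the horizon rule. All proofs are in Appendix A.

Fix a point $x$ with $\|g\|>\varepsilon$. For a continuous, piecewise $C^1$ arc $s(t)$ with $s(0)=0$, write $G(t)=g+Hs(t)$ for the model gradient. We call the arc *admissible* if
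$$\|\dot s(t)+G(t)\|\le\tfrac\theta4\|G(t)\|. \tag{3}$$
The $\varphi_1$ arc $s(t)=-t\varphi_1(-tH)g=-\int_0^te^{-uH}g\,du$ is admissible, since the left side of (3) vanishes.

The *horizon* $h$ is the first time at which
$$2L\|s(t)\|^2=\theta\|G(t)\|\qquad\text{or}\qquad\|G(t)\|=\varepsilon/2. \tag{4}$$
The next iterate is $x^+=x+s(h)$, with gradient $g^+$. Locating $h$ requires no oracle calls.

**Lemma 3.1 (One step).** Under Assumption 2.1, an admissible arc has the following properties up to its horizon.

1. The curve $x+s(t)$ is a $\theta$-flow, and $\frac34\|G\|\le\|\nabla f(x+s)\|\le\frac54\|G\|$.
2. The loss decreases at rate at least $\varepsilon^2/8$.
3. If $\|g^+\|>\varepsilon$, then $f(x)-f(x^+)\ge\frac1{15}\sqrt{\theta/L}\,\|g^+\|^{3/2}$.

**Theorem 3.2 (Hessian complexity).** Under Assumption 2.1, repeat the $\varphi_1$ step with horizon (4) while $\|\nabla f\|>\varepsilon$. The method stops after at most $1+15N_\star$ steps, and its arcs join into a $(\theta,\varepsilon)$-flow.

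Each step uses one gradient and one Hessian. Negative modes are left unclamped, and Assumption 2.2 is not needed. Remark B.1 compares (4) with the original horizon rule, and Remark B.2 treats block-diagonal models.

## 4 The $\varphi_1$ Subsolver via a Stopped Recurrence

We now add Assumption 2.2 and access $H$ only through products.

### 4.1 The stopped walk and its defect

Let $T_j$ be the Chebyshev polynomials of the first kind and put $X=I-H/\ell$. Let $S_t$ be the continuous-time simple random walk on $\mathbb Z$ that starts at $0$ and jumps at total rate $\ell$. For a depth $m$, stop the walk when it reaches $\pm m$, and let $\pi_j(t)$ be the probability that the stopped walk is at $\pm j$ at time $t$. These weights are deterministic and do not depend on $f$. Define
$$R_t(\lambda)=\sum_{j=0}^m\pi_j(t)\,T_j(1-\lambda/\ell),\qquad A_t(\lambda)=\sum_{j=0}^{m-1}\pi_j(t)\,T_j(1-\lambda/\ell).$$
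Without stopping, both sums would equal $e^{-t\lambda}$. Random walk expansions of this kind are due to Carne (1985) and were used for matrix functions by Sachdeva and Vishnoi (2014).

Suppose the arc has reached $s_0$, with model gradient $w=g+Hs_0$. A *segment* of depth $m$ continues it by
$$s(t)=s_0-\int_0^tA_u(H)\,w\,du, \tag{5}$$
with $t$ measured from the start of the segment. The vectors $T_j(X)w$, $j\le m$, determine the whole segment and cost $m$ HVPs. Set
$$\Lambda=\lceil\log(16/\theta)\rceil,\qquad t_m=\frac{m^2}{32\,\ell\Lambda}.$$

**Lemma 4.1 (Segments).** Along a segment,
$$G(t)=R_t(H)w,\qquad \dot s(t)+G(t)=\pi_m(t)\,T_m(X)w. \tag{6}$$
For $m\ge\Lambda$ the following hold.

1. $|R_t(\lambda)|\le1$ for $0\le\lambda\le\ell$, and $R_t(\lambda)\ge1$ for $\lambda<0$.
2. $\pi_m(t)\le2e^{-3\Lambda}$ for $t\le t_m$.
3. If $1-\lambda/\ell=\cosh\omega$ with $\omega\ge\Lambda/(2m)$, then $R_{t_m}(\lambda)\ge e^{m\omega/256}$.

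### 4.2 The algorithm and its cost

For $H\succeq0$ we have $\|T_m(X)\|\le1$, so a segment of depth about $\sqrt{\ell h_\star\Lambda}$ has small defect for time $h_\star$. For indefinite $H$, the vector $T_m(X)w$ may be exponentially large. Algorithm 1 tests its norm and lowers the depth when necessary. Restarting on a residual test follows the practice of Botchev et al. (2013) for the matrix exponential.

Let $m_\star$ be the smallest of $\Lambda,2\Lambda,4\Lambda,\dots$ with $t_{m_\star}\ge h_\star$. Then $m_\star\le\Lambda+\sqrt{128\,\ell h_\star\Lambda}$.

> **Algorithm 1** (Flow-following $\varphi_1$ via recurrence)
>
> While $\|\nabla f(x_k)\|>\varepsilon$, start an arc at $x_k$ and extend it by rounds until its horizon (4). Its endpoint is $x_{k+1}$. A *round* is the following loop.
>
> 1. Set $\Gamma=\|G\|$ and $m=m_\star$.
> 2. With $w$ the current model gradient, compute $T_j(X)w$ for $j\le m$.
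> 3. If $\|T_m(X)w\|>e^{2\Lambda}\Gamma$, halve $m$. Otherwise follow the segment (5) for time $t_m$. Return to line 2.
>
> The round ends, possibly inside a segment, as soon as $\|G\|$ reaches $\Gamma/2$ or $2\Gamma$, the round has lasted for time $h_\star$, or the horizon is reached.

**Lemma 4.2 (Cost of a round).** A round never lowers the depth below $\Lambda$, satisfies (3), and uses at most $1026\,m_\star$ HVPs.

**Theorem 4.3 (HVP complexity).** Let Assumptions 2.1 and 2.2 hold and let $\|\nabla f(x_0)\|>\varepsilon$. Algorithm 1 returns a $(\theta,\varepsilon)$-flow after at most $1+15N_\star$ steps, each with one new gradient, and
$$\mathcal O\Big(\Big(N_\star+\log\frac{2\|\nabla f(x_0)\|}{\varepsilon}\Big)\big(\sqrt{\ell h_\star\Lambda}+\Lambda\big)\Big)$$
HVPs. The implied constant is absolute.

For small $\varepsilon$, this is $\mathcal O(N_\star\sqrt{\ell h_\star\log(2/\theta)})$.

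## 5 Lower Bounds

The bounds below place no restriction on where an algorithm queries or on the form of its curve.

**Theorem 5.1 (Optimality).** There are absolute constants $c,C>0$ with the following property. Suppose
$$\theta\le c,\qquad \Delta\ge C\varepsilon^{3/2}L^{-1/2},\qquad \ell h_\star\ge C.$$
Consider a randomized algorithm that returns a $(\theta,\varepsilon)$-flow with probability at least $2/3$ for every $f$ satisfying Assumptions 2.1 and 2.2, in every dimension.

1. It makes at least $cN_\star$ queries in the worst case, even for $n=2$ and even if a query returns all derivatives of $f$ at a point.
2. If a query $(x,w)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)w$, it makes at least $cN_\star\sqrt{\ell h_\star}$ queries in the worst case.

The hard function has a scalar variable $z$ and a vector variable $y$:
$$f(z,y)=\psi(z)+\tfrac12\langle y,By\rangle-\eta r\sum_{i=1}^N\Psi\Big(\frac{z-4ri}{r},\frac{\langle b_i,y\rangle}{r}\Big),\qquad x_0=0. \tag{7}$$
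The ramp $\psi$ drives $z$ at speed about $2\varepsilon$ through $N$ disjoint cells. In the middle of cell $i$, the bump $\Psi$ applies a constant force $\eta b_i$ to $y$, where $\eta$ is a large constant times $\theta\varepsilon$. A $\theta$-flow must respond to this force, so its time average over that stretch solves a linear system.

**Lemma 5.2 (A flow solves many linear systems).** Under the conditions of Theorem 5.1, the ingredients of (7) can be chosen with $N\asymp N_\star$, together with a number $\mu\asymp1/h_\star$, so that the following holds. For all unit vectors $b_i$ and all symmetric $B$ with $\mu I\preceq B\preceq\frac\ell2I$, the function (7) satisfies Assumptions 2.1 and 2.2. From any of its $(\theta,\varepsilon)$-flows one can compute, using only the curve, vectors $y_1,\dots,y_N$ with
$$\|By_i-b_i\|\le\tfrac1{10}\qquad(1\le i\le N). \tag{8}$$

Part 2 of the theorem also needs the fact that these systems cannot share their products. The bounds of Braverman et al. (2020) and Dereziński et al. (2026) concern one right-hand side, so we include a proof of the auxiliary statement that we use. It relies on the adaptive Wishart decomposition of Braverman et al.

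**Lemma 5.3 (Several right-hand sides).** Let $\kappa\ge24$ and $\mu>0$. Suppose a randomized algorithm is given orthonormal $b_1,\dots,b_N$ and makes at most $Q$ products with $B$. Suppose it achieves (8) with probability at least $2/3$ for every symmetric $B$ with $\mu I\preceq B\preceq\kappa\mu I$, in every dimension. Then $Q+2N\ge N\sqrt\kappa/12$.

## 6 Conclusion and Limitations

Following a non-convex gradient flow to an $\varepsilon$-stationary point takes $\Theta(\Delta\sqrt{L/\theta}\,\varepsilon^{-3/2})$ Hessians in the range of Theorem 5.1, and the $\varphi_1$ step attains this count. A stopped recurrence attains the optimal HVP count for small $\varepsilon$, up to a factor $\sqrt{\log(2/\theta)}$ that we have not removed.

The guarantee bounds the defect. Near a saddle, a small defect can still select a different branch from the exact flow. The methods need upper bounds on $L$ and, for the recurrence, on $\ell$. The lower bounds concern the whole curve with its time parametrization, and returning only an endpoint may be cheaper. We report no experiments, and the constants are not tuned.

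Directions for future work are (i) closing the logarithmic gap, (ii) deciding whether a Lipschitz third derivative makes the flow cheaper to follow, and (iii) a finite precision analysis of Algorithm 1.

## Appendix A: Deferred Proofs

**Proof of Lemma 3.1.** Up to the horizon, $\|G\|\ge\varepsilon/2$ and $2L\|s\|^2\le\theta\|G\|$. Write $\nabla f(x+s)=G+e_1$ and $\dot s=-G+e_2$. By (1) and (3), both $e_1$ and $e_2$ have norm at most $\frac\theta4\|G\|$. This gives the two-sided bound in part 1, and
$$\|\dot s+\nabla f(x+s)\|\le\tfrac\theta2\|G\|\le\theta\|\nabla f(x+s)\|.$$

Part 2 follows from
$$-\frac{d}{dt}f(x+s)=\Big\|G+\frac{e_1-e_2}2\Big\|^2-\Big\|\frac{e_1+e_2}2\Big\|^2\ge\tfrac12\|G\|^2\ge\frac{\varepsilon^2}8.$$

Since $\|\dot s\|\le\frac54\|G\|$, we also have
$$-\frac{d}{dt}f(x+s)\ge\tfrac25\|G\|\|\dot s\|\ge\frac{4L}{5\theta}\|s\|^2\|\dot s\|\ge\frac{4L}{15\theta}\frac{d}{dt}\|s\|^3. \tag{9}$$
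If $\|g^+\|>\varepsilon$, then $\|G(h)\|\ge\frac45\|g^+\|>\varepsilon/2$. So the first equality in (4) holds, and $\|s(h)\|^2\ge\frac{2\theta}{5L}\|g^+\|$. Integrating (9) and using $4(2/5)^{3/2}>1$ gives part 3. ∎

**Proof of Theorem 3.2.** Each horizon is finite by Lemma 3.1(2), since $f$ is bounded below. Write $g_k=\nabla f(x_k)$. Summing Lemma 3.1(3) over the steps that do not terminate the method gives
$$\sum_{k\ge1:\ \|g_k\|>\varepsilon}\big(\|g_k\|/\varepsilon\big)^{3/2}\le15N_\star. \tag{10}$$
Every term exceeds $1$, so there are at most $15N_\star$ such steps. The arcs are $\theta$-flows by Lemma 3.1(1). ∎

**Proof of Lemma 4.1.** At $\xi=1-\lambda/\ell$, the three term recurrence gives
$$\tfrac\ell2(T_{j+1}+T_{j-1}-2T_j)=-\lambda T_j\quad(j\ge1),\qquad \ell(T_1-T_0)=-\lambda T_0.$$
The left sides are the generator of $|S_t|$ applied to $j\mapsto T_j(\xi)$. The stopped walk does not move at $m$, so
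$$\partial_tR_t=-\lambda A_t,\qquad R_0=1. \tag{11}$$
Multiplying (5) by $H$ and using (11) gives $G(t)=R_t(H)w$. Since $\dot s=-A_t(H)w$, the defect formula in (6) follows.

Part 1 holds because $R_t$ is an average of the values $T_j(\xi)$. These lie in $[-1,1]$ for $\xi\in[0,1]$ and are at least $1$ for $\xi>1$.

For parts 2 and 3, write $\xi=\cosh\omega$, so that $T_j(\xi)=\cosh j\omega$ and $|\lambda|=\ell(\cosh\omega-1)$. Identity (11) holds for every real $\lambda$. Since $0\le A_t\le R_t$, it gives
$$\pi_m(t)\cosh m\omega\le R_t\le e^{|\lambda|t}.$$
Take $\omega=4\Lambda/m\le4$. Then $\cosh\omega-1\le2\omega^2$, so $|\lambda|t_m\le\Lambda$. Together with $\cosh4\Lambda\ge e^{4\Lambda}/2$, this proves part 2.

Next take $\omega_0=\Lambda/(2m)$. For $t\le t_m$, part 2 gives
$$\pi_m(t)\cosh m\omega_0\le2e^{-5\Lambda/2}\le R_t/2,$$
hence $A_t\ge R_t/2$. By (11) and $|\lambda|\ge\ell\omega_0^2/2$,
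$$\log R_{t_m}\ge\frac{\ell\omega_0^2t_m}4=\frac{m\omega_0}{256}.$$
As a function of $\omega$, $\log R_{t_m}$ is the logarithm of the moment generating function of the stopped walk. It is convex and vanishes at $0$, so its ratio to $\omega$ is non-decreasing. Part 3 follows. ∎

**Proof of Lemma 4.2.** Throughout the round, $\Gamma/2\le\|G\|\le2\Gamma$. The spectrum of $X$ lies in $[0,2]$, so $\|T_m(X)\|\le4^m$. Since $\Lambda\ge3$, we have $2\cdot4^\Lambda\le e^{2\Lambda}$, and the depth is never halved at $m=\Lambda$.

On every segment that is followed, (6) and Lemma 4.1(2) bound the defect by
$$2e^{-\Lambda}\Gamma\le\theta\Gamma/8\le\tfrac\theta4\|G\|.$$
This is (3).

At depth $m_\star$ there is at most one segment, because $t_{m_\star}\ge h_\star$. Consider a smaller depth $m$, and let $w$ be the model gradient at the moment this depth is entered. Then $\|T_{2m}(X)w\|>e^{2\Lambda}\Gamma$.

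Let $P$ be the spectral projector of $X$ onto the eigenvalues $\cosh\omega$ with $\omega\ge\Lambda/(2m)$. On the remaining spectrum, $|T_{2m}|\le e^\Lambda$. Therefore
$$\|PT_{2m}(X)w\|\ge(e^{2\Lambda}-2e^\Lambda)\Gamma>2\Gamma.$$
After $512$ complete segments at depth $m$, the model gradient would be $R_{t_m}(H)^{512}w$. On the range of $P$, Lemma 4.1(3) gives $R_{t_m}^{512}\ge e^{2m\omega}\ge T_{2m}$. The model gradient would thus have norm above $2\Gamma$, and the round would already have ended.

So line 2 runs at most $513$ times at each depth. The depths sum to less than $2m_\star$, which proves the bound. ∎

**Proof of Theorem 4.3.** The arcs are admissible by Lemma 4.2, so Lemma 3.1 and (10) apply. It remains to count rounds. Each step has one last round. Every other round is *long* (it lasts for time $h_\star$), *doubling*, or *halving*. By Lemma 3.1(2), a long round lowers $f$ by at least $\Delta/(8N_\star)$. There are at most $8N_\star$ long rounds in the whole run.

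Fix step $k$, in which $H$ is constant. At the start of a round, let $p$ and $q$ be the norms of the components of $G$ in the non-negative and negative eigenspaces of $H$. Let $p'$ and $q'$ be their values at its end. By (6) and Lemma 4.1(1), every round has
$$p'\le p,\qquad q'\ge q.$$

*Doubling rounds.* Here $p'^2+q'^2=4(p^2+q^2)$, so $q'^2\ge3p^2+4q^2$. Thus $q'\ge2q$ and $q'\ge\varepsilon/2$. At the end of the step, the negative component is at most $\frac43\|g_{k+1}\|$ by Lemma 3.1(1). The number of doubling rounds is therefore at most $3+\log_2^+(\|g_{k+1}\|/\varepsilon)$.

*Halving rounds.* Here $p^2+q^2=4(p'^2+q'^2)$, so $p^2\ge4p'^2+3q'^2$. Thus $p'\le p/2$ and $p\ge\varepsilon/2$. At the start of the step, $p\le\|g_k\|$. The number of halving rounds is therefore at most $2+\log_2(\|g_k\|/\varepsilon)$.

The same counts apply to any initial sequence of rounds, with $\|g_{k+1}\|$ replaced by the bound $\sqrt{2\ell\Delta}$ on $\|\nabla f\|$ over $\{f\le f(x_0)\}$. Hence every step does reach its horizon after finitely many rounds.

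Finally, $\log_2u\le u^{3/2}$ for $u\ge1$, so (10) bounds the sum of the logarithms over $k\ge1$. The total number of rounds is at most
$$6(1+15N_\star)+8N_\star+30N_\star+\log_2(\|g_0\|/\varepsilon).$$
Lemma 4.2 completes the proof. ∎

**Proof of Lemma 5.2.**

*Construction.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Psi(u,u')=\phi(u)\,u'\phi(u')$. Let $C_0\ge1$ bound $|\phi'|$, $|\phi''|$, and the norms of $\Psi$ and its first three derivatives. Set
$$v=2\varepsilon,\qquad \eta=40\theta v,\qquad a=2C_0\eta,\qquad r=\sqrt{a/L},\qquad \bar h=\frac r{2v},\qquad \mu=\frac{160C_0}{\bar h},$$
$$N=\Big\lfloor\frac{\Delta}{16vr}\Big\rfloor-1,\qquad Z=4r(N+1),\qquad \psi(z)=-v\int_0^z\phi(2u/Z-1)\,du.$$
Choose $c$ so small that $a\le v/4$. We have $r\asymp\varepsilon h_\star$ and $\mu\asymp1/h_\star$. For large $C$ we also have $N\asymp N_\star$ and $Z\asymp\Delta/\varepsilon$.

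*The assumptions.* The bumps in (7) have disjoint supports in $z$. The $j$-th derivative of the last term therefore has norm at most $C_0\eta r^{1-j}$ for $0\le j\le3$. For $j=3$ this equals $L/2$. Also $|\psi'''|\le4C_0v/Z^2\le L/2$, because $\Delta\ge C\varepsilon^{3/2}L^{-1/2}$. Next,
$$\|\nabla^2f\|\le\|B\|+2C_0v/Z+C_0\eta/r\le\|B\|+\mu\le\ell.$$
Finally, $f(0)=0$ and $f\ge-\frac32vZ-C_0\eta r\ge-\Delta$.

*Energy bounds.* Let $(z(t),y(t))$ be a $(\theta,\varepsilon)$-flow with defect $e$. Then $\dot y=-By+F+e_y$, where $F$ is the force from the bumps and $e_y$ is the $y$-component of $e$. We have
$$\|F\|\le C_0\eta,\qquad|\partial_zf|\le\tfrac98v,\qquad\|e\|\le\theta\big(\|By\|+\tfrac98v\big).$$
In particular $\|F+e_y\|\le a+\theta\|By\|$. For $E=\frac12\langle y,By\rangle$, this gives
$$\dot E\le-\tfrac34\|By\|^2+a\|By\|\le-\tfrac12\|By\|^2+a^2\le-\mu E+a^2. \tag{12}$$
Since $E(0)=0$, we obtain at all times
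$$E\le a^2/\mu,\qquad \|y\|\le2a/\mu=\eta\bar h/40\le r. \tag{13}$$

Let $\mathcal I$ be a time interval of length at most $\bar h$. Integrating (12) and using $\mu\bar h\ge1$ gives $\int_{\mathcal I}\|By\|^2\le4a^2\bar h$. By Cauchy–Schwarz, $\int_{\mathcal I}\|By\|\le2a\bar h\le v\bar h/2$. Hence
$$\int_{\mathcal I}\|e\|\le2\theta v\bar h=\frac{\eta\bar h}{20},\qquad\int_{\mathcal I}|\dot z|\le\big(\tfrac98+2\theta\big)v\bar h\le r. \tag{14}$$

*Reading off the solutions.* The loss is non-increasing along the curve and is positive for $z<0$, so $z(t)\ge0$. For $0\le z\le Z$ we have $|\partial_zf|\ge\frac78v>\varepsilon$. The curve must therefore end at some $z>Z$.

Let $\tau_i$ be the first time at which $z=4ri$. By (14), $z$ stays within $r$ of $4ri$ for a further time $\bar h$, and the curve cannot end during that time. By (13), $|\langle b_i,y\rangle|\le r$. So $F=\eta b_i$ on $[\tau_i,\tau_i+\bar h]$. Define
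$$y_i=\frac1{\eta\bar h}\int_{\tau_i}^{\tau_i+\bar h}y(t)\,dt.$$
Integrating the equation for $\dot y$ gives
$$\eta\bar h\,(By_i-b_i)=\int_{\tau_i}^{\tau_i+\bar h}e_y\,dt-y(\tau_i+\bar h)+y(\tau_i).$$
By (13) and (14), the right side has norm at most $\eta\bar h/10$. ∎

**Proof of Lemma 5.3.** Rescale so that $\mu=6/\kappa\le1/4$. Put $\rho=1-\sqrt\mu$ and $\alpha=\mu^{1/4}$, so that $\alpha^2=1-\rho$.

Work in $\mathbb R^N\oplus\mathbb R^d$. Let the $b_i$ be the standard basis of the first summand, and fix orthonormal $u_1,\dots,u_N$ in the second. Let $W=YY^\top$ act on $\mathbb R^d$, where $Y$ is $d\times d$ with independent $\mathcal N(0,1/d)$ entries. Take
$$B=\mu I+\sum_{i=1}^Nc_ic_i^\top+W,\qquad c_i=\alpha b_i-u_i.$$
Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$ with $N$, $Q$ and $\kappa$ fixed.

We use two classical facts. First, $\|W\|=4+o(1)$ (Geman, 1980). So $\|B\|\le6=\kappa\mu$ with probability tending to one. Second, the law of Marchenko and Pastur (1967) gives
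$$\tfrac1d\operatorname{tr}(W+\mu I)^{-1}=\zeta+o(1),\qquad\zeta=\frac{\sqrt{1+4/\mu}-1}2\ge\frac3{4\sqrt\mu}.$$

*Step 1: the solutions are large.* Let $\xi_i=(W+\mu I)^{-1}u_i$. The law of $W$ is orthogonally invariant and $\|(W+\mu I)^{-1}\|\le1/\mu$, so $\langle u_j,\xi_i\rangle=\zeta\delta_{ij}+o(1)$. The vector $\Phi_i=b_i+\alpha\xi_i/\zeta$ then satisfies $\langle c_j,\Phi_i\rangle=o(1)$ for all $j\le N$. Hence
$$\langle\Phi_i,B\Phi_i\rangle=\mu+\alpha^2/\zeta+o(1)\le\tfrac73\mu+o(1).$$
Since $\langle b_i,\Phi_i\rangle=1$, Cauchy–Schwarz gives
$$\mu\langle b_i,B^{-1}b_i\rangle\ge\tfrac37-o(1). \tag{15}$$

*Step 2: the queried subspace.* Treat the outputs $y_i$ as $N$ further queries, and put $J=Q+2N$. Products with the $b_i$ are known in advance. After orthogonalizing and padding, we may assume that the algorithm applies $W$ to orthonormal vectors $w_{N+1},\dots,w_J\in\mathbb R^d$. With $w_i=b_i$ for $i\le N$, the outputs lie in $V=\operatorname{span}(w_1,\dots,w_J)$.

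Start with $Y_{N+1}=Y$. At query $t$, set
$$\alpha_t=\|Y_t^\top w_t\|,\qquad n_t=Y_t^\top w_t/\alpha_t,\qquad c_t=Y_tn_t=\alpha_tw_t-u_t,$$
where the last equality defines $u_t$. Let $Y_{t+1}$ be the restriction of $Y_t$ to the orthogonal complement of $n_t$. Then
$$Y_tY_t^\top=c_tc_t^\top+Y_{t+1}Y_{t+1}^\top,\qquad Y_{t+1}^\top w_t=0.$$
So the answer $Ww_t=\sum_{N<j\le t}\langle c_j,w_t\rangle c_j$ depends only on $w_t$ and $c_{N+1},\dots,c_t$.

Inductively, given the past and $w_t$, the map $Y_t$ has independent $\mathcal N(0,1/d)$ entries and takes values in the orthogonal complement of the earlier queries in $\mathbb R^d$. Its row $Y_t^\top w_t$ is independent of its other rows. Hence, given that row, $u_t$ and $Y_{t+1}$ are independent and again have such entries, in the complement of $w_{N+1},\dots,w_t$. This continues the induction. It also shows that $\alpha_t=1+o(1)$, that $u_t\perp w_1,\dots,w_t$, and that the Gram matrix of $u_1,\dots,u_J$ is $I+o(1)$.

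For $x\in V$ we have $\langle x,(B-\mu I)x\rangle=\sum_{t\le J}\langle c_t,x\rangle^2$. In the basis $(w_t)$, the compression of $B-\mu I$ to $V$ is therefore $M+o(1)$, where
$$M=(\Sigma-U)^\top(\Sigma-U),\qquad\Sigma=\operatorname{diag}(\alpha I_N,I_{J-N}).$$
Here $U$ is the matrix $(\langle u_t,w_j\rangle)_{t,j}$, divided by its norm if that exceeds $1$. It is strictly upper triangular, its first $N$ columns vanish, and $\|U\|\le1$.

*Step 3: a determinant bound.* Write $x=(x',x'')\in\mathbb R^N\times\mathbb R^{J-N}$, so that $\|Ux\|\le\|x''\|$. Then
$$\rho^{-1}\|(\Sigma-\rho U)x\|^2-\|(\Sigma-U)x\|^2=(1-\rho)\big(\rho^{-1}\|\Sigma x\|^2-\|Ux\|^2\big)\ge(1-\rho)^2\|x\|^2.$$
Thus $M+\mu I\preceq\rho^{-1}(\Sigma-\rho U)^\top(\Sigma-\rho U)$. The matrices $\Sigma-U$ and $\Sigma-\rho U$ are triangular with the same diagonal, so $\det(M+\mu I)\le\rho^{-J}\det M$. Applying $\frac\mu{\lambda+\mu}\le\log(1+\mu/\lambda)$ to the eigenvalues of $M$ yields
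$$\mu\operatorname{tr}(M+\mu I)^{-1}\le J\log(1/\rho)\le2J\sqrt\mu. \tag{16}$$

*Step 4: conclusion.* If (8) holds, then
$$2\langle b_i,y_i\rangle-\langle y_i,By_i\rangle=\langle b_i,B^{-1}b_i\rangle-\|B^{-1/2}(By_i-b_i)\|^2\ge\langle b_i,B^{-1}b_i\rangle-\frac1{100\mu}.$$
Since $y_i\in V$, the left side is at most $[(M+\mu I)^{-1}]_{ii}+o(1)$. Sum over $i\le N$ and use (15) and (16). The event (8) has probability bounded away from zero as $d\to\infty$, so
$$N\big(\tfrac37-\tfrac1{100}\big)\le2J\sqrt{6/\kappa}.$$
This implies $J\ge N\sqrt\kappa/12$. ∎

**Proof of Theorem 5.1.** For part 1, take $y\in\mathbb R$, $B=\mu$, and independent uniform signs $b_i$ in (7). By Lemma 5.2, a successful output reveals every sign, since (8) forces $\operatorname{sign}y_i=b_i$. The derivatives of $f$ at any one point depend on at most one sign. After fewer than $N$ queries, some sign is still uniform given the answers, and the success probability is at most $1/2$.

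For part 2, take known orthonormal $b_i$ and an unknown $B$. A query to (7) can be answered with two products with $B$. Apply Lemmas 5.2 and 5.3 with $\kappa=\ell/(2\mu)\asymp\ell h_\star$. An algorithm with $Q$ queries must satisfy $2Q+2N\ge N\sqrt\kappa/12$. For large $C$ and small $c$, this gives $Q\ge cN_\star\sqrt{\ell h_\star}$. ∎

## Appendix B: Deferred Remarks

**Remark B.1 (The original horizon rule).** The trust rule of Podorozhny (2026) keeps $h$ below a fixed cap $h_{\max}=c_h/\sigma_{\min}$. On a long affine stretch with slope $2\varepsilon$, a step then lowers the loss by at most $4h_{\max}\varepsilon^2$, so order $\varepsilon^{-2}$ steps are unavoidable. On the same stretch, rule (4) gives $h=h_\star/2$, which grows as $\varepsilon$ decreases. The horizon rule therefore accounts for the difference between the two exponents.

**Remark B.2 (Block-diagonal models).** Replace $H$ by its block-diagonal part, and suppose the discarded part has norm at most $\delta$. The $\varphi_1$ arc then splits into simultaneous block arcs with a common horizon, and (1) gains the term $\delta\|s\|$. Replace the first condition in (4) by $4\delta\|s\|+2L\|s\|^2=\theta\|G\|$.

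Parts 1 and 2 of Lemma 3.1 and the first inequality in (9) are unchanged. A non-final step therefore lowers $f$ by at least
$$\frac\varepsilon5\|s(h)\|\ge\frac\varepsilon5\min\Big\{\frac{\theta\varepsilon}{16\delta},\sqrt{\frac{\theta\varepsilon}{8L}}\Big\}.$$
A $(\theta,\varepsilon)$-flow is obtained in $\mathcal O(1+N_\star+\delta\Delta\theta^{-1}\varepsilon^{-2})$ steps, for every $\varepsilon>0$ and any number of blocks.
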